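\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Noise-Robust Sparse Fourier Transform from $O(k)$ Samples for Images with Connected Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At a fixed signal-to-noise ratio, locating $k$ arbitrary pixels among $N$ takes on the order of $k\log(N/k)$ Fourier samples. The sparse images met in practice, such as edge maps and angiograms, consist of a few connected pieces. We show that connectivity removes the logarithm, whatever the shapes of the pieces. If an image in any fixed dimension is close to one supported on $k$ pixels in $g$ connected components, our algorithm recovers it with an $\ell_2/\ell_2$ guarantee from $O(k+g\log N(\log\log N)^{O(1)})$ Fourier samples at fixed signal-to-noise ratio, in time $k\log^{O(1)}N$. The support, the pixel values and the noise are all worst-case. Every algorithm needs $\Omega(k+g\log(N/g))$ samples. Our count is therefore $O(k)$, and optimal, once the average component has slightly more than $\log N$ pixels. The samples are taken in $O(\log^*N)$ adaptive batches; without adaptivity, $\Omega(k\log(N/k))$ samples are needed even for one component. Comparable results were previously known for one-dimensional blocks of equal length.
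\end{abstract}

\section{Introduction}

Magnetic resonance and several other imaging methods measure the Fourier transform of an image one sample at a time. When the image is sparse, one would like both the number of samples and the reconstruction time to depend on the sparsity $k$ and hardly at all on the number of pixels $N$. The 2D-FFAST algorithm of Ong, Pawar and Ramchandran \cite{OPR} achieves this with $O(k)$ samples when there is no noise and the support is uniformly random. With noise, its guarantee uses $O(k\log^3N)$ samples.

The imaging experiments in \cite{OPR} are of another kind. They use a logo, the edges of a house, and the finite differences of a brain scan. The significant pixels form strokes and contours, and that paper lists the gap between such images and its random model among its caveats. The gap also suggests an opportunity. A connected set of $k$ pixels can be described in $O(k+\log N)$ bits, so the counting argument that forces $k\log(N/k)$ noisy samples does not apply to it. Can such an image be recovered from $O(k)$ noisy \emph{Fourier} samples, in time nearly linear in $k$?

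We prove that it can. The main difficulty is that a connected object can hide in the Fourier domain. A straight edge or a patch of texture concentrates its energy on a small and unknown set of frequencies. A curved object does so at every scale, in different places for different parts of the curve.

Our algorithm is recursive. A contiguous patch of the spectrum is the spectrum of a blurred, lower-resolution image. Lowering the resolution by a factor $L$ shrinks a connected support by a factor of order $L$. We probe random patches, share a sampling budget among them according to their measured energies, and solve the smaller problems recursively. The overhead of one step is only polylogarithmic in $L$, so the total cost of successive resolutions forms a convergent series.

The result has the following limitations.
\begin{enumerate}
\item The sampling is adaptive. Theorem~\ref{thm:lower} shows that this is unavoidable.
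\item An additive error $\delta\|x\|$ costs a factor $\log(1/\delta)$ in samples. We gain over general sparse transforms when the signal-to-noise ratio (SNR) is $N^{o(1)}$, and prove optimality when it is fixed.
\item The cost per component exceeds the lower bound by a power of $\log\log N$.
\item Side lengths are powers of two. The constants are large, and we report no experiments.
\end{enumerate}

\subsection{Related Work}

The FFAST algorithms \cite{PR,OPR} and the algorithm of Ghazi et al.\ \cite{Ghazi} use $O(k)$ noiseless samples for random supports. Chandrasekher, Ocal and Ramchandran \cite{COR} extend the FFAST analysis to the short runs of pixels produced by sparse wavelet coefficients. For worst-case noisy signals, following \cite{HIKP,IKP}, Indyk and Kapralov \cite{IK} use $O(k\log N)$ samples and $N\log^{O(1)}N$ time in fixed dimension. Kapralov obtains time $k\log^{O(1)}N$ with $O(k\log N\log\log N)$ samples \cite{Kap16}, and with $O(k\log N)$ samples in one dimension \cite{Kap17}. Cheraghchi and Lyu \cite{CL} recently treated unbounded dimension. None of these worst-case algorithms benefits from connectivity.

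Model-based compressed sensing \cite{BCDH} does benefit from it. For $k$ pixels in $g$ components, $O(k+g\log(N/g))$ measurements suffice \cite{HZM,HIS}. Those measurements are dense random projections, which a Fourier instrument cannot take, and decoding takes time $\Omega(N)$.

The closest work is by Cevher, Kapralov, Scarlett and Zandieh \cite{CKSZ}. They consider one-dimensional signals made of $g$ blocks of length $k/g$. At fixed SNR they use $O^*(k+g\log(1+g)\log N)$ adaptive Fourier samples, where $O^*$ hides doubly logarithmic factors, and they prove that adaptivity is necessary. Passing to lower-resolution signals and allocating budgets by estimated energy are their ideas. Their method uses one block size and pays for every position in a block, whereas covering a curve by $L\times L$ blocks multiplies its area by about $L$. What is new here is a reduction that pays only for significant pixels and whose guarantee survives recursion (Lemma~\ref{lem:node}).

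We also borrow standard tools: random invertible matrices for hashing \cite{IK}, location from phase ratios \cite{HIKP,PR}, fast evaluation on sampling grids \cite{IKP,Kap16}, sampling at all dyadic precisions \cite{AKO,CKSZ}, and iteration with pruning \cite{NT}. The versions we need are proved below.

To our knowledge, this is the first Fourier sampling algorithm with all of the following properties:
\begin{itemize}
\item it uses $O(k)$ samples in worst-case noise at fixed SNR, with no logarithmic or doubly logarithmic factor, when the average component is large enough;
\item it handles connected components of all shapes and sizes in every fixed dimension;
\item it runs in time $k\log^{O(1)}N$ and needs no estimate of the noise level.
\end{itemize}

\section{Signal model and problem formulation}

Fix a dimension $d\ge1$. For a power of two $\nu$, let $G_\nu=(\Z/\nu\Z)^d$. Write $e(t)=e^{2\pi it}$ and $[M]=\{0,\dots,M-1\}$. The spectrum of $r\in\C^{G_\nu}$ is
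\[
\hat r(\xi)=\sum_{p\in G_\nu}r_p\,e(-\xi\cdot p/\nu),\qquad\text{so that}\qquad \avg_\xi|\hat r(\xi)|^2=\|r\|^2 .
\]
Here $\|\cdot\|$ is the Euclidean norm. We write $r_T$ for $r$ with its entries outside $T$ set to zero.

The image is an arbitrary $x\in\C^{G_n}$, with $N=n^d$, and a \emph{sample} is one value $\hat x(\xi)$. Exchanging the two domains gives the usual formulation of the sparse discrete Fourier transform. Two pixels are adjacent if they differ by at most one in every coordinate. For $1\le g\le k$, let $\mathcal M(k,g)$ be the family of sets with at most $k$ pixels and at most $g$ connected components. Our benchmark is
\[
\sigma_{k,g}(x)=\min_{S\in\mathcal M(k,g)}\|x-x_S\| .
\]
If $x=x_0+z$, where $x_0$ is supported in such a set and $z$ is any noise vector, then $\sigma_{k,g}(x)\le\|z\|$. The image may vanish on parts of $S$, so broken contours are allowed. The model also covers the finite differences of a piecewise constant image, since one sample of a difference image costs one sample of the original.

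We use connectivity only through the following bound. If $G_n$ is partitioned by a grid of cubes of side $\Lambda$, then
\begin{equation}\label{eq:cover}
\text{every $S\in\mathcal M(k,g)$ meets at most $2^d(2k/\Lambda+g)$ cubes.}
\end{equation}
Indeed, a component with $t$ pixels is covered by a walk with at most $2t$ vertices. Any $\Lambda$ consecutive vertices of the walk meet at most $2^d$ cubes.

As usual, complex arithmetic, roots of unity, random draws, and rounding of numbers of size $N^{O(1)}$ have unit cost. The letter $C$ denotes constants depending only on $d$. Table~\ref{tab:notation} collects the notation.

\begin{table}[h]\centering
\begin{tabular}{|l|l|}\hline
Notation & Description\\\hline
$N=n^d$ & Number of pixels\\
$k$, $g$ & Bounds on the size and the number of components of the support\\
$m$ & Number of Fourier samples\\
$B$ & Budget of a search, or size of a sampling box\\
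$L$ & Factor by which one step lowers the resolution\\
$a$ & Accuracy parameter of one step\\\hline
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\section{Main Result}

Table~\ref{tab:results} compares sample counts at fixed SNR. All algorithms in it run in time $k\log^{O(1)}N$.

\begin{table}[h]\centering
\begin{tabular}{|l|l|l|}\hline
Source & Supports & Samples\\\hline
\cite{OPR} & uniformly random, Gaussian noise & $O(k\log^3N)$\\
\cite{Kap16} & arbitrary & $O(k\log N\log\log N)$\\
\cite{CKSZ} & $g$ equal blocks, $d=1$ & $O^*(k+g\log(1+g)\log N)$\\
Theorem~\ref{thm:main} & $g$ arbitrary components & $O(k+g\log N(\log\log N)^{C})$\\
Theorem~\ref{thm:lower} & $g$ arbitrary components & $\Omega(k+g\log(N/g))$\\\hline
\end{tabular}
\caption{Sample complexity at fixed SNR.}\label{tab:results}
\end{table}

\begin{theorem}\label{thm:main}
Fix $d\ge1$ and $\varepsilon\in(0,1)$. There is a randomized algorithm that, given $1\le g\le k\le N$, $\delta\in[1/N,1/2]$ and access to the spectrum of any $x\in\C^{G_n}$, returns a $k$-sparse $x'$ with the following properties.
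\begin{enumerate}
\item {\bf Sample complexity:} It reads
\[
m=O\Big(\big(k+g\log N(\log\log N)^{C}\big)\log(1/\delta)\Big)
\]
samples, in $O(\log^*N\cdot\log(1/\delta))$ batches.
\item {\bf Computational complexity:} It runs in time $O(k\log^{C}N)$.
\item {\bf Probability of success:} With probability at least $9/10$,
\[
\|x-x'\|\le(1+\varepsilon)\,\sigma_{k,g}(x)+\delta\|x\| .
\]
\end{enumerate}
The implied constants depend only on $d$ and $\varepsilon$.
\end{theorem}
\begin{proof}
The algorithm is described in Sections~\ref{sec:front}--\ref{sec:pass} and analyzed in Appendix~\ref{app:main}.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $g\le k\le N/C$, with $C$ sufficiently large. Suppose that an algorithm reads at most $m$ samples and, for every $x$, returns $x'$ with $\|x-x'\|\le2\sigma_{k,g}(x)+\|x\|/4$ with probability at least $2/3$.
\begin{enumerate}
\item Then $m=\Omega(k+g\log(N/g))$.
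\item If the sample positions do not depend on $x$, then $m=\Omega(k\log(N/k))$, even for $g=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}. The second part is a $d$-dimensional version of the lower bound in \cite{CKSZ}.
\end{proof}

Thus, for fixed $\delta\le1/4$, the sample complexity is $\Theta(k)$ whenever $k/g\ge\log N(\log\log N)^C$. For $k\le N^{1-\Omega(1)}$, no algorithm can use $O(k)$ samples unless $k/g=\Omega(\log N)$.

\section{Sub-sampling front end at a single resolution}\label{sec:front}

All samples are taken on randomly sheared grids. Given $B\ge1$, let $M$ be the least power of two with $M^d\ge B$. Choose a uniform invertible $d\times d$ matrix $A$ modulo $\nu$ and a uniform $b\in G_\nu$. A \emph{box of size $B$} is the multiset $\{b+Au:u\in[M]^d\}$, which has at most $2^dB$ elements. We write $\langle F\rangle$ for the average of a function $F$ over the box.

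A box estimates pixel values and energy through
\[
\tilde r_p=\langle\hat r(\xi)\,e(\xi\cdot p/\nu)\rangle,\qquad \tilde E=\langle|\hat r|^2\rangle .
\]

\begin{lemma}\label{lem:box}
For a box of size $B$:
\begin{enumerate}
\item[(a)] $\E|\tilde r_p-r_p|^2\le2\|r\|^2/B$ for every $p$;
\item[(b)] $\E\tilde E=\|r\|^2$, and for every fixed set $T$ with $r_T\ne0$,
\[
\Pr\big[\tilde E<\|r_T\|^2/8\big]\le\frac{10\,|T|\,\|r\|^2}{B\,\|r_T\|^2}.
\]
\end{enumerate}
\end{lemma}

A box can miss energy that is concentrated on very few frequencies. Part (b) says that it rarely misses a substantial amount of energy carried by few pixels.

Call $p$ \emph{$B$-heavy} in $r$ if $|r_p|^2\ge\|r\|^2/B$. A \emph{search} with integer budget $B$ reads samples of $\hat r$ and returns a list $U$ of pixels. It has \emph{loss at most $\lambda$ on $S$} if, for every $r$,
\[
\E\sum_{p\in S\setminus U,\ p\text{ is $B$-heavy}}|r_p|^2\le\lambda\|r\|^2 .
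\]
The search is not told $S$. At the lowest resolution we use a search that ignores structure and reads each position bit by bit from phase ratios.

\begin{lemma}\label{lem:leaf}
For $\nu\le n$ and $\lambda\in(0,1/2)$, there is a nonadaptive search with loss at most $\lambda$ on $G_\nu$. It returns $O(B/\lambda)$ pixels and reads
\[
O\big((B/\lambda)\log N\,\log(\lambda^{-1}\log N)\big)
\]
samples. Its running time exceeds its sample count by a factor $O(\log(NB/\lambda))$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:front}.

\section{Architecture for connected supports}\label{sec:arch}

Let $L$ be a power of two with $2\le L\le\nu$. For $\eta\in G_\nu$, define the \emph{reduced image} $r^\eta\in\C^{G_{\nu/L}}$ by cutting a patch out of the spectrum:
\begin{equation}\label{eq:patch}
\widehat{r^\eta}(\Delta)=\hat r(\eta+\Delta),\qquad\Delta\in[\nu/L]^d .
\end{equation}
One sample of $r^\eta$ costs one sample of $r$. The \emph{cell} of $c\in G_{\nu/L}$ is the cube $Lc+[-L/2,L/2)^d$ in $G_\nu$, and $c(p)$ denotes the cell containing $p$. The value $r^\eta_c$ measures the content of $r$ near this cell at frequencies near $\eta$.

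As an example, take a curve of $k$ pixels in the plane, which meets about $K=k/L$ cells. If its values have random signs, a typical patch sees most of the cells, and a few patches with budget about $K$ suffice. If its values are constant, a nearly straight stretch is visible only from about a $1/L$ fraction of the patches. When the stretches point in many directions, we should use about $L$ patches with budget $K/L$ each. When they are parallel, we must find one of the rare energetic patches and give it budget $K$. In each case the right allocation totals about $K$, far less than $k$. The following procedure finds such an allocation for every image.

\medskip\noindent{\bf Node procedure.} The parameters are the budget $B$, an integer $a$, the factor $L$, and an integer upper bound $K$ on $|c(S)|$. Put $K'=\min(K,B)$.
\begin{enumerate}
\item \emph{Probe.} For every power of two $s\le a^6\min(L^d,B)$, draw $a^2s$ independent uniform offsets $\eta_{s,i}$. Estimate the energy of each $r^{\eta_{s,i}}$ by $\tilde E_{s,i}$, using a box of size $a^{14}B/s$.
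\item \emph{Recurse.} Set
\[
B_{s,i}=\Big\lfloor a^{18}K'\,\tilde E_{s,i}\Big/\sum\nolimits_j\tilde E_{s,j}\Big\rfloor ,
\]
with $0/0=0$. Whenever $B_{s,i}\ge1$, run a \emph{child} search on $r^{\eta_{s,i}}$ with budget $B_{s,i}$. Let $W$ be the union of the cells that the children return.
\item \emph{Prune.} Draw $Ca$ boxes of size $1000B$ in $G_\nu$. Estimate each $r_p$, $p\in W$, by the medians of the real and imaginary parts of the box estimates. Return the $5B$ pixels with the largest estimates in modulus, or all of $W$ if it is smaller.
\end{enumerate}
All boxes and all children use independent randomness.

\begin{lemma}\label{lem:node}
There is a constant $a_*$, depending only on $d$, for which the following holds. Let $a\ge a_*$, $L^d\le2^{a/2}$ and $|c(S)|\le K$. Suppose that a child with budget $B'$ has loss at most $a^{-8}$ on $c(S)$ and returns at most $a^9B'$ cells. Then:
\begin{enumerate}
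\item the node has loss at most $1/a$ on $S$;
\item it reads $O(a^{17}B)$ samples besides those of its children;
\item it has at most $2^a$ children, whose budgets sum to at most $a^{19}K'$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:node}. We may take $L$ exponential in $a$, so the saving of order $L$ given by \eqref{eq:cover} outweighs every power of $a$.

We stack nodes in a tree with depths $0,\dots,I$ and use the search of Lemma~\ref{lem:leaf} at depth $I+1$. The parameter $a$ is constant at the root, grows exponentially from each depth to the next, and is of order $\log\log N$ at depth $I$. This gives the following statement, proved in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:tree}
Fix $\gamma\in(0,1)$ and let $N$ be sufficiently large. There is a procedure that reads $O(k+g\log N(\log\log N)^C)$ samples of $\hat r$, in $O(\log^*N)$ batches, and returns a list $U$ of $O(k)$ pixels such that
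\[
\E\|r_{S\setminus U}\|^2\le2\gamma^2\|r\|^2
\qquad\text{for all $r\in\C^{G_n}$ and $S\in\mathcal M(k,g)$.}
\]
The implied constants depend only on $d$ and $\gamma$.
\end{lemma}

\section{Noise-robust recovery}\label{sec:pass}

Put $\gamma=\varepsilon/1080$. Starting from $\chi=0$, perform $\lceil\log_2(1/\delta)\rceil+1$ \emph{passes} and return the final $\chi$. A pass has three steps.
\begin{enumerate}
\item Apply Lemma~\ref{lem:tree} to the residual $x-\chi$, and let $F=U\cup\supp\chi$.
\item Estimate the residual on $F$ with a new box of size $(|F|+1)/\gamma^2$. Add these estimates to $\chi$ to obtain $w$, which is supported on $F$.
\item Replace $\chi$ by the $k$ largest entries of $w$.
\end{enumerate}
Samples of the residual are obtained by subtracting $\hat\chi$ from samples of $\hat x$. Appendix~\ref{app:main} shows how to compute $\hat\chi$ quickly at the required positions and accounts for the numerical error.

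\section{Conclusion}

At fixed SNR, the number of Fourier samples needed for an image with a few connected components is proportional to its number of significant pixels, and the image can be reconstructed in time nearly linear in that number. Up to a power of $\log\log N$ in the cost per component, adaptive Fourier sampling matches the bound known for dense random projections. We leave open whether that factor and the factor $\log(1/\delta)$ can be removed.

\appendices

\section{Proofs of Lemmas~\ref{lem:box} and~\ref{lem:leaf}}\label{app:front}

Let $D_M(y)=M^{-d}\sum_{u\in[M]^d}e(u\cdot y)$, let $|y|$ be the $\ell_\infty$ distance from $y$ to $\Z^d$, and put $\kappa=(2/\pi)^d$. The usual bounds for the Dirichlet kernel are
\begin{equation}\label{eq:dir}
|D_M(y)|\ge\kappa\ \text{ if }|y|\le\frac1{2M},\qquad |D_M(y)|\le\min\Big(1,\frac1{2M|y|}\Big).
\end{equation}
If $f\in G_\nu$ has order $\omega\ge2$, then $A^Tf/\nu$ is uniform on the points of order $\omega$ in the grid $\Gamma_\omega=(\omega^{-1}\Z/\Z)^d$. These form at least half of the grid. Hence, for every $\phi\ge0$,
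\begin{equation}\label{eq:hash}
\E\,\phi(A^Tf/\nu)\le2\omega^{-d}\sum_{y\in\Gamma_\omega\setminus\{0\}}\phi(y).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
Write a function on $G_\nu$ as $F(\xi)=\sum_fF_f\,e(\xi\cdot f/\nu)$. Then
\[
\langle F\rangle=\sum_fF_f\,e(b\cdot f/\nu)\,D_M(A^Tf/\nu).
\]
Averaging over $b$ shows that $\langle F\rangle$ has mean $\avg F$ and variance $\sum_{f\ne0}|F_f|^2\,\E|D_M(A^Tf/\nu)|^2$. If $\omega\le M$, then $D_M$ vanishes on $\Gamma_\omega\setminus\{0\}$. If $\omega>M$, the mean of $|D_M|^2$ on $\Gamma_\omega$ is $M^{-d}$, by Parseval's identity. So \eqref{eq:hash} gives
\begin{equation}\label{eq:var}
\operatorname{Var}\langle F\rangle\le(2/B)\avg|F|^2 .
\end{equation}
This proves (a), and the mean in (b) has also been computed.

Now put $h=r_T$, so that $|\hat h|^2\le|T|\|h\|^2$. Both $\hat r\overline{\hat h}$ and $|\hat h|^2$ have average $\|h\|^2$. By \eqref{eq:var} and Chebyshev's inequality,
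\[
\Pr\Big[|\langle\hat r\overline{\hat h}\rangle|<\tfrac12\|h\|^2\Big]\le\frac{8|T|\|r\|^2}{B\|h\|^2},
\qquad
\Pr\Big[\langle|\hat h|^2\rangle>2\|h\|^2\Big]\le\frac{2|T|}B .
\]
Outside these two events, Cauchy--Schwarz gives $\tilde E\ge|\langle\hat r\overline{\hat h}\rangle|^2/\langle|\hat h|^2\rangle\ge\|h\|^2/8$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:leaf}]
Let $M$ be the least power of two with $M^d\ge C_1B/\lambda$, for a large constant $C_1$, and draw one matrix $A$. Let $u$ be the sum of $d$ independent uniform elements of $[M]^d$. For $b\in G_\nu$ and $v\in[M]^d$, define the bin value
\[
Y_b(v)=\E_u\,\hat r(b+Au)\,e(u\cdot v/M)=\sum_qr_q\,e(-b\cdot q/\nu)\,D_M(v/M-A^Tq/\nu)^d .
\]
For a given $b$, all bins are computed from at most $(dM)^d$ samples with one FFT.

Fix a $B$-heavy $p$, and choose $v$ so that $\theta=v/M-A^Tp/\nu$ has $|\theta|\le1/(2M)$. The term $q=p$ has modulus at least $\kappa^d|r_p|$. For uniform $b$, the sum of the other terms has mean square
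\[
V=\sum_{q\ne p}|r_q|^2\,|D_M(\theta+A^T(p-q)/\nu)|^{2d}.
\]
By \eqref{eq:dir}, $|D_M(\theta+y)|\le\min(1,1/(M|y|))$ for all $y$. For every $\omega$,
\[
\omega^{-d}\sum_{j\in\Z^d\setminus\{0\}}\min\Big(1,\frac{\omega}{M\|j\|_\infty}\Big)^{2d}\le CM^{-d}.
\]
Indeed, the sum is $O((\omega/M)^{2d})$ if $\omega\le M$ and $O((\omega/M)^d)$ otherwise. Thus \eqref{eq:hash} gives $\E V\le C\|r\|^2/M^d$. For large $C_1$, with probability at least $1-\lambda/2$ we have $V\le\kappa^{2d}|r_p|^2/1000$. Condition on such an $A$.

For a fixed shift $\beta$ and uniform $b$, with probability at least $0.95$ the other terms are at most one fifth of the term $q=p$ in both $Y_b(v)$ and $Y_{b+\beta}(v)$. The phase of $Y_{b+\beta}(v)/Y_b(v)$ is then within less than $\pi/2$ of that of $e(-\beta\cdot p/\nu)$.

Take $\beta$ to be $\nu/2^{t+1}$ times the $j$th unit vector, for $0\le t<\log_2\nu$. Given $p_j\bmod2^t$, the two possible values of the next bit of $p_j$ give opposite phases, so the test determines that bit. There are at most $\log_2N$ bits. A majority vote over $O(\log(\lambda^{-1}\log N))$ independent values of $b$ determines all of them with probability at least $1-\lambda/2$.

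The search decodes every bin in this way and returns the $M^d$ results. Each heavy pixel is returned with probability at least $1-\lambda$.
\end{proof}

\section{Proof of Lemma~\ref{lem:node}}\label{app:node}

\emph{Counting.} For large $a$, there are at most $\log_2(a^6L^d)+1\le a$ values of $s$. For each one, probing uses at most $a^2s\cdot2^da^{14}B/s$ samples, and the budgets sum to at most $a^{18}K'$. The number of children is at most $2a^8L^d\le2^a$. Pruning uses $O(aB)$ samples. This proves parts 2 and 3.

For part 1, the procedure is invariant under scaling, so assume $\|r\|=1$. Let $H$ be the set of $B$-heavy pixels of $S$. Then $|H|\le B$, and $H$ meets at most $K'$ cells. For such a cell $c$, let $H_c$ be the part of $H$ in it, and put
\[
k_c=|H_c|,\qquad E_c=\|r_{H_c}\|^2 .
\]
For uniform $\eta$ and every cell $c$, let $X_c=|r^\eta_c|^2$ and $\mu_c=\E X_c$. Inverting \eqref{eq:patch} gives
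\[
r^\eta_c=\sum_pr_p\,e(-\eta\cdot p/\nu)\,D_{\nu/L}\big((Lc-p)/\nu\big).
\]
By \eqref{eq:dir} and Parseval's identity,
\begin{equation}\label{eq:basic}
\big|\E_\eta\,r^\eta_c\,e(\eta\cdot p/\nu)\big|\ge\kappa|r_p|\ \ (p\in H_c),\qquad
\mu_c\ge\kappa^2E_c,\qquad
\sum_c\mu_c=\E\|r^\eta\|^2=1 .
\end{equation}
Call a cell meeting $H$ \emph{regular} if $E_c\ge a^{-2}\mu_c$ and $\mu_c\ge a^{-2}/K'$. By \eqref{eq:basic}, the values $E_c$ of the other cells sum to at most $(1+\kappa^{-2})a^{-2}$.

\medskip\emph{Step 1: each regular cell is visible at some scale $s$.} Put $T=a^3k_c\mu_c$. Split the expectation in the first inequality of \eqref{eq:basic} according to whether $X_c\le T$. Square and sum over $p\in H_c$, using Parseval's identity for the first part and Cauchy--Schwarz for the second. This gives
\[
\kappa^2E_c\le2\,\E\big[X_c\ind_{X_c\le T}\big]+2k_c\mu_c\Pr[X_c>T]
\le2\,\E\big[X_c\ind_{X_c\le T}\big]+2a^{-3}\mu_c .
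\]
Since $E_c\ge a^{-2}\mu_c$, for large $a$ we get $\E[X_c\ind_{X_c\le T}]\ge3a^{-3}\mu_c$. So the range $a^{-3}\mu_c<X_c\le T$ contributes at least $2a^{-3}\mu_c$ to $\E X_c$.

This range is covered by the intervals $(sa^{-3}\mu_c,\,2sa^{-3}\mu_c]$, where $s\le a^6k_c$ is a power of two. There are at most $a$ intervals, so one contributes at least $2a^{-4}\mu_c$. For its value of $s$,
\begin{equation}\label{eq:scale}
\Pr\big[X_c>sa^{-3}\mu_c\big]\ge\frac1{as},\qquad s\le a^6k_c .
\end{equation}
Assign one such $s$ to each regular cell, and let $\mathcal C_s$ be the set of cells assigned $s$. Since $k_c\le\min(L^d,B)$, the procedure uses this $s$. Since $\sum_ck_c\le B$,
\begin{equation}\label{eq:class}
|\mathcal C_s|\le a^6B/s .
\end{equation}
The sets $\mathcal C_s$ do not depend on the random choices.

\medskip\emph{Step 2: the probes.} Fix $s$ and drop it from the subscripts of $\eta$, $\tilde E$ and $B_{s,i}$. Write
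\[
X_{c,i}=|r^{\eta_i}_c|^2,\qquad Y_i=\sum_{c\in\mathcal C_s}X_{c,i},\qquad Z_i=\|r^{\eta_i}\|^2 ,
\]
so that $\E Z_i=1$. Say that patch $i$ \emph{hits} $c\in\mathcal C_s$ if $X_{c,i}>sa^{-3}\mu_c$. By \eqref{eq:scale}, the probability that none of the $a^2s$ patches hits $c$ is at most $e^{-a}$. By Markov's inequality, the event
\[
\mathcal G:\quad\sum\nolimits_j\tilde E_j\le a^4s
\]
fails with probability at most $a^{-2}$.

Call patch $i$ \emph{underestimated} if $\tilde E_i<a^{-8}Z_i/8$. Condition on $\eta_i$. If $Y_i>a^{-8}Z_i$, then Lemma~\ref{lem:box}(b), with the set $\mathcal C_s$, and \eqref{eq:class} bound the probability of underestimation by $10a^{-8}Z_i/Y_i$. Otherwise $Y_i\le a^{-8}Z_i$. In both cases, averaging over $\eta_i$ gives
\begin{equation}\label{eq:under}
\E\big[Y_i\,\ind_{i\text{ underestimated}}\big]\le10a^{-8}.
\end{equation}

\medskip\emph{Step 3: the budgets suffice.} Suppose that $\mathcal G$ holds, that $i$ hits $c$, and that $i$ is not underestimated. Then
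\[
B_i+1>a^{18}K'\,\frac{a^{-8}Z_i/8}{a^4s}=\frac{a^6K'Z_i}{8s},
\qquad
X_{c,i}>\frac{s}{a^5K'} .
\]
Hence $(B_i+1)X_{c,i}>aZ_i/8\ge2Z_i$. As $X_{c,i}\le Z_i$, we obtain $B_iX_{c,i}>Z_i$. Thus child $i$ is called, and $c$ is $B_i$-heavy in $r^{\eta_i}$.

\medskip\emph{Step 4: energy outside $W$.} Suppose that $\mathcal G$ holds and that a cell $c\in\mathcal C_s$ is hit by some $i$ but is not contained in $W$. By Step 3, either $i$ is underestimated, or $c$ is a heavy element of $c(S)$ that child $i$ misses. Charge this cell to $i$, using
\[
E_c\le\kappa^{-2}\mu_c\le\frac{a^3}{\kappa^2s}X_{c,i}.
\]
By \eqref{eq:under} and the assumption on the children, the expected sum of the $X_{c,i}$ charged to one patch is at most $11a^{-8}$. Summing over the $a^2s$ patches and then over at most $a$ values of $s$ bounds the expected charged energy by $11\kappa^{-2}a^{-2}$.

The regular cells that are not hit, or whose event $\mathcal G$ fails, contribute at most $(e^{-a}+a^{-2})\sum_cE_c$ in expectation. Including the irregular cells, we conclude that $\E\|r_{H\setminus W}\|^2\le Ca^{-2}$.

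\medskip\emph{Step 5: pruning.} For large $a$,
\[
|W|\le L^d\cdot a^9\cdot a^{19}K'\le2^aB .
\]
Condition on $W$. By Lemma~\ref{lem:box}(a), one box estimates $r_p$ within $1/(6\sqrt B)$ with probability at least $0.9$. By Hoeffding's inequality, the median estimate is within $\sqrt2/(6\sqrt B)$ except with probability $4^{-a}$. Call an estimate \emph{accurate} if it is within $1/(4\sqrt B)$; the margin allows for numerical error.

An accurate estimate of a heavy pixel has modulus at least $3/(4\sqrt B)$. Any pixel with an accurate estimate that large has $|r_q|\ge1/(2\sqrt B)$, and there are at most $4B$ such pixels. So a heavy $p\in W$ is discarded only if its own estimate is inaccurate or at least $B$ estimates are inaccurate. This has probability at most $4^{-a}+4^{-a}|W|/B\le2^{1-a}$.

The total loss is at most $Ca^{-2}+2^{1-a}$, which is at most $1/a$ for large $a$.\hfill$\blacksquare$

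\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

If $N$ is below a constant depending on $d$ and $\varepsilon$, we read the whole spectrum and return the $k$ largest pixels. So assume that $N$ is large.

\subsection{The search tree: proof of Lemma~\ref{lem:tree}}

Put $\beta=40d$. Choose a constant $a_{\min}\ge\max(a_*,\gamma^{-2})$ so large that $2^{(a-1)/\beta}\ge a^8$ for all $a\ge a_{\min}$. Starting from $\lceil\beta\log_2\log_2N\rceil$, apply the map $a\mapsto\lceil\beta\log_2a\rceil$ repeatedly, and keep the terms that are at least $a_{\min}$. List them in increasing order as $a_0,\dots,a_I$. Then
\[
a_i=\lceil\beta\log_2a_{i+1}\rceil,\qquad a_{i+1}\ge a_i^8,\qquad a_0\le2^{a_{\min}/\beta},\qquad I=O(\log^*N).
\]
Put $L_i=2^{\lfloor a_i/(2d)\rfloor}$ and $\Lambda_i=L_0\cdots L_i$. These satisfy
\[
L_i^d\le2^{a_i/2},\qquad L_i\ge\tfrac12a_{i+1}^{20}\ \ (i<I),\qquad L_I\ge\tfrac12\log_2^{20}N ,
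\]
and $\Lambda_I\le\log^CN\le n$.

A node at depth $i$ uses the parameters $a_i$, $L_i$ and $K_i=\lfloor2^d(2k/\Lambda_i+g)\rfloor$. The children of depth-$I$ nodes run the search of Lemma~\ref{lem:leaf} with $\lambda=a_I^{-8}$. The root has budget $B=\lceil k/\gamma^2\rceil$.

\emph{Loss.} The fibers of the composition of the cell maps at depths $0,\dots,i$ form a grid of cubes of side $\Lambda_i$. By \eqref{eq:cover}, the image of $S$ under this composition has at most $K_i$ elements. For large $a_*$, the leaves meet the requirements that Lemma~\ref{lem:node} places on children. So do the nodes at depth $i+1$, by induction, because $1/a_{i+1}\le a_i^{-8}$. Hence the root has loss at most $1/a_0\le\gamma^2$ on $S$ and returns at most $5B$ pixels. The pixels of $S$ that are not $B$-heavy have energy at most $k\|r\|^2/B\le\gamma^2\|r\|^2$. This proves the stated bound on $\E\|r_{S\setminus U}\|^2$.

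\emph{Samples.} The root reads $O(a_0^{17}B)=O(k)$ samples. The number of nodes at depth $i\ge1$ is at most
\[
2^{a_0+\dots+a_{i-1}}\le2^{2a_{i-1}}\le4a_i^{2\beta}.
\]
So, for every $i\ge0$, the budgets at depth $i+1$ sum to at most
\[
4a_i^{2\beta+19}K_i\le Ca_i^{2\beta+19}(k/L_i+g).
\]
For $i<I$, each unit of this budget costs $O(a_{i+1}^{17})$ samples, and $a_i=O(\log a_{i+1})$. Depth $i+1$ therefore reads
\[
O\big(k\,a_{i+1}^{-2}+g\,a_{i+1}^{18}\big)
\]
samples. The sum over $i<I$ is $O(k+g(\log\log N)^{18})$. At the leaves, each unit of budget costs $O(a_I^9\log N)$ samples, for a total of
\[
O\Big(a_I^{2\beta+28}\big(k/\log^{19}N+g\log N\big)\Big)=O\big(k+g\log N(\log\log N)^C\big).
\]
The probes at each depth form one batch. The leaves and all pruning boxes form one more, since their positions depend only on the offsets and budgets.\hfill$\blacksquare$

\subsection{Running time}

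One pass has $\log^{O(1)}N$ nodes and boxes. Every box and every list has at most $k\log^{O(1)}N$ elements. It remains to evaluate $\hat\chi$ on a box and to compute box estimates at a list of pixels.

Consider a node with group $G_\nu$ at depth $i$. By \eqref{eq:patch}, its frequency $\Delta\in[\nu]^d$ corresponds to the original frequency $\Delta+o(\Delta)$. The offset $o(\Delta)$ takes at most $2^{di}\le\log^{O(1)}N$ known values, because each cyclic reduction has $2^d$ possible outcomes. Treat each value separately and absorb it into the phases of $\chi$.

Let $\Delta\in[\nu]^d$ be the reduction of $b+Au$, where $u\in[M]^d$. For $p\in\supp\chi$, write
\[
p/n=(q+\theta)/\nu,\qquad A^Tq/\nu=(v+\theta')/M ,
\]
with $q,v\in\Z^d$ and $\|\theta\|_\infty,\|\theta'\|_\infty\le1$. Then
\[
e(-\Delta\cdot p/n)=e(-b\cdot q/\nu)\;e(-u\cdot v/M)\;e(-\theta\cdot\Delta/\nu-\theta'\cdot u/M).
\]
The argument of the last factor is an inner product of two bounded vectors of length $2d$, one depending on $p$ and the other on $u$. Its Taylor expansion to degree $O(\log N)$ has error at most any prescribed inverse power of $N$. The expansion consists of $O(\log^{2d}N)$ products of a function of $p$ and a function of $u$. Each product is summed over $p$, for all $u$ together, by one FFT of size $M^d$.

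Thus $\hat\chi$ is evaluated on the box, to any inverse-polynomial accuracy relative to $\|\chi\|$, in time $(k+M^d)\log^{O(1)}N$. The grids of Lemma~\ref{lem:leaf} are handled by enlarging $M$ by a constant factor. The transposed computation gives the estimates $\tilde r_p$ on a list. Since $|\hat r|\le\sqrt N\|r\|$, their numerical error is an arbitrarily small inverse polynomial times $\|r\|$, which the bounds allow for. The total time is $O(k\log^CN)$.

The errors in $\hat\chi$ must not depend on the boxes, and we arrange this by rounding. Before a pass, choose a square grid in $\C$ with mesh $\tau=\gamma\delta\|\chi\|$ and a uniformly random offset. Let $\chi^\sharp$ be the image whose spectrum is $\hat\chi$ rounded to this grid, with $\chi^\sharp=0$ if $\chi=0$. Then $\|\chi^\sharp-\chi\|\le\tau$.

Except with probability $O(N^{-2})$, none of the $N$ values of $\hat\chi$ is within $\tau/N^3$ of a rounding boundary. Evaluating to that accuracy and then rounding gives the spectrum of $\chi^\sharp$ exactly. So, except with probability $1/20$ in total, the algorithm agrees with an idealized version in which each pass receives exact samples of the fixed image $r=x-\chi^\sharp$. We analyze that version.

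\subsection{Error}

Let $S\in\mathcal M(k,g)$ attain $\sigma=\sigma_{k,g}(x)$. For one pass, put
\[
\zeta=\|w-x_F\|+\|x_{S\setminus F}\| .
\]
We have $w-x_F=(\tilde r-r)_F+(\chi-\chi^\sharp)_F$ and $x_{S\setminus F}=(r+\chi^\sharp-\chi)_{S\setminus F}$. Conditionally on the past, Lemmas~\ref{lem:box}(a) and~\ref{lem:tree} give
\begin{equation}\label{eq:zeta}
\E\zeta\le4\gamma\|r\|+2\tau\le6\gamma\big(\|x-\chi\|+\delta\|x\|\big).
\end{equation}

Let $T\subseteq F$ index the entries kept in step 3. Since $|S|\le k$, we have $\|w_{S\setminus T}\|\le\|w_{T\setminus S}\|$. Also $\|(w-x)_{F\cup S}\|\le\zeta$. Therefore $\|x_{S\setminus T}\|\le\|x_{T\setminus S}\|+2\zeta$. Using $\|x_{T\setminus S}\|\le\sigma$, we obtain
\[
\|x-x_T\|^2=\sigma^2-\|x_{T\setminus S}\|^2+\|x_{S\setminus T}\|^2\le(\sigma+2\zeta)^2 .
\]
The new estimate $w_T$ thus satisfies
\begin{equation}\label{eq:pass}
\|x-w_T\|\le\sigma+3\zeta .
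\end{equation}

Let $\chi_t$ be the estimate after $t$ passes. Since $18\gamma=\varepsilon/60\le1/2$, induction with \eqref{eq:zeta} and \eqref{eq:pass} gives
\[
\E\|x-\chi_t\|\le2\sigma+(2^{-t}+\delta)\|x\| .
\]
In the last pass, therefore, $\E[3\zeta]\le(\varepsilon/60)(2\sigma+3\delta\|x\|)$. By Markov's inequality, $3\zeta\le\varepsilon\sigma+\delta\|x\|$ with probability at least $19/20$. Together with \eqref{eq:pass} and the rounding event, this proves the error bound with probability at least $9/10$.

Each pass reads the samples of Lemma~\ref{lem:tree} and $O(k)$ more, which completes the proof.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Suppose that $h_1,\dots,h_J$ are unit vectors, each supported in a set of $\mathcal M(k,g)$, with pairwise distances at least $1$. Suppose also that $\|x_j-h_j\|\le1/20$. A successful output on $x_j$ lies within
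\[
\frac2{20}+\frac14\cdot\frac{21}{20}+\frac1{20}<\frac12
\]
of $h_j$, and so identifies $j$. We choose the $x_j$ so that, at each frequency, $\hat x_j(\xi)$ takes at most $Q$ values as $j$ varies, for a constant $Q$. Once its random choices are fixed, an algorithm reading $m$ samples succeeds on at most $Q^m$ of these inputs. Hence $Q^m\ge2J/3$.

\medskip\emph{Part 1.} Let $h$ have entries $\pm t^{-1/2}$ on a set of $t$ pixels. For random signs, $\E\avg|\hat h|^4\le3$, so at least half of the sign patterns have $\avg|\hat h|^4\le6$. For such an $h$, replace the values $\hat h(\xi)$ of modulus above $100$ by zero, and round the others to the grid $(\Z+i\Z)/100$. The change has norm at most $\sqrt6/100+1/100<1/20$, and the number of possible values is a constant.

First fix one connected set of $k$ pixels. A Hamming ball of radius $k/4$ contains at most $2^ke^{-k/8}$ sign patterns. Greedy selection gives $J\ge e^{k/8}/2$ admissible patterns with pairwise Hamming distance at least $k/4$. The corresponding vectors have pairwise distances at least $1$, so $m=\Omega(k)$.

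Next use sets of $g$ pixels, all of which belong to $\mathcal M(k,g)$. A random such set shares more than $g/2$ pixels with a given one with probability at most $2^g(g/N)^{g/2}$. Greedy selection gives $J\ge(N/4g)^{g/2}$ sets with pairwise intersections at most $g/2$. Giving each an admissible sign pattern yields $m=\Omega(g\log(N/g))$.

\medskip\emph{Part 2.} Let $M$ be the largest power of two with $M^d\le k$. Partition $G_n$ into $J=N/M^d$ cubes of side $M$, with corners $t_j$. Fix a frequency $\eta$, and let $h_j$ equal $M^{-d/2}e(\eta\cdot p/n)$ on cube $j$ and zero elsewhere. These vectors are orthonormal, each has connected support, and
\[
\hat h_j(\xi)=M^{d/2}\,D_M\big((\eta-\xi)/n\big)\,e\big((\eta-\xi)\cdot t_j/n\big).
\]
Put $R=1600d$, and let $Z_\eta$ be the set of frequencies within cyclic $\ell_\infty$ distance $Rn/M$ of $\eta$. Applying \eqref{eq:dir} in each coordinate shows that the frequencies outside $Z_\eta$ carry energy at most $d/R=1/1600$.

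Define $\hat x_j$ by deleting those frequencies and rounding the last phase factor to within $1/40$, using a fixed finite set of phases. Then $\|x_j-h_j\|\le1/20$. Each sample in $Z_\eta$ has at most $Q$ possible values, and every other sample is zero.

Let $\Omega$ be the random nonadaptive sample set. For fixed random choices, the algorithm succeeds on at most $Q^{|\Omega\cap Z_\eta|}$ of the $J$ inputs. Success probability $2/3$ therefore forces $|\Omega\cap Z_\eta|\ge\log_Q(J/2)$ with probability at least $1/6$. This holds for every $\eta$. Each frequency belongs to at most a fraction $C/M^d$ of the sets $Z_\eta$, so averaging over $\eta$ gives
\[
Cm/M^d\ge\tfrac16\log_Q(J/2).
\]
Since $M^d>k/2^d$, we conclude that $m=\Omega(k\log(N/k))$.\hfill$\blacksquare$

\end{document}
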